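# Strong Substitutes: A Polynomially Universal Bidding Language, and Why No Checkable Language Is as Compact Unless NP = coNP

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine, up to polynomial factors, how compact a bidding language for strong substitutes can be. We consider nondecreasing integer valuations, and languages in which the value of a bundle can be computed in polynomial time. We show that every such language translates in polynomial time into product-mix bids, once the positive and the negative bids may each hold an endowment of auxiliary goods. So every efficiently computable strong substitutes demand is the Minkowski difference of the demands of two polynomial-size assignment markets, with numbers written in binary. The subtracted market can be a standard one with linear demand. We then prove that, unless NP = coNP, no language whose expressions can be checked in polynomial time is as compact as even the original product-mix language. Among checkable languages, a most compact one exists if and only if there is an optimal propositional proof system.

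**Keywords** Strong substitutes · Product-Mix auction · Bidding languages · Endowed assignment valuations · Minkowski difference · Proof complexity

## 1 Introduction

This paper asks how briefly an agent can state strong substitutes preferences, and what an auctioneer must give up in return for brevity. We answer both questions, up to polynomial factors, for languages in which values can be computed in polynomial time. A small extension of the product-mix language is as compact as any such language. But if the auctioneer must be able to verify efficiently that a submission describes substitutes, then, unless NP = coNP, no language matches even the unextended one.

### 1.1 Bidding languages for strong substitutes

Strong substitutes (Milgrom and Strulovici, 2009) are the multi-unit form of gross substitutes (Kelso and Crawford, 1982). They do not all have short descriptions (Balcan and Harvey, 2018). The most one can ask of a language is therefore that it be short whenever some other language is.

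One approach is constructive: start from simple valuations, and apply operations that preserve substitutability, so that every expression is correct by design. Examples are the endowed assignment valuations of Hatfield and Milgrom (2005) and the assignment messages of Milgrom (2009). Both miss some strong substitutes valuations (Ostrovsky and Paes Leme, 2015; Fichtl, 2021). Ostrovsky and Paes Leme proposed a richer construction from matroids, which Husić et al. (2022) showed to be incomplete as well.

The Strong Substitutes Product-Mix Auction (SSPMA) language of Klemperer (2008) takes another approach. It allows negative bids, which cancel part of the demand of positive ones, and it expresses every strong substitutes valuation (Baldwin and Klemperer, 2021). Baldwin, Bichler, Fichtl, and Klemperer (2021), henceforth BBFK, show that its demand sets are Minkowski differences of the demand sets of two assignment markets. They also argue that it is compact for the preferences likely to arise in practice.

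The language has two drawbacks. Deciding whether a list of bids is valid is coNP-complete (Baldwin et al., 2019). And some simple preferences need long lists.

*Example 1.* A firm wants up to $k$ different goods out of $n$, each worth 1. This takes at least $\binom{n}{k-1}$ SSPMA bids (Proposition 1). Now introduce an auxiliary good, which is not traded and of which the firm owns $n-k$ units. It then suffices to make $n$ unit bids, the $i$th offering 1 for either good $i$ or the auxiliary good.

### 1.2 Our Contribution

We show that the device of Example 1 removes the second drawback completely, and that the first is the price of compactness.

Theorem 1 translates any language with polynomial-time value queries into a pair of endowed lists of positive bids, one subtracted from the other. The subtracted list depends only on the language, the number of goods and the length of the expression. So although endowed assignment valuations are incomplete, their differences are complete and, up to a polynomial, optimally compact.

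Theorem 2 shows that a language with polynomial-time checking can be as compact as the SSPMA if and only if NP = coNP. The obstruction covers every constructive description, present or future, whose derivations can be verified and evaluated in polynomial time. It already appears for bids that have weights $\pm1$ and name at most five goods. Theorem 3 shows that a best checkable language exists exactly when an optimal proof system does, an open question of Krajíček and Pudlák (1989).

The closest work to Theorem 1 concerns the virtual extended formulations of Hertrich and Loho (2024). Kolman, Koreček, and Tiwary (2026) prove that polynomial-time optimization over a rational polytope, with vertices of polynomial length, can be written as the difference of two polynomial-size linear programs. They report concurrent proofs for integral polytopes by Barez and by Black, Hertrich, Kober, Loho, and Stargalla. Those are general linear programs, with no interpretation as markets for substitutes. Our two programs are assignment problems, and one of them is fixed in advance.

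Our proof borrows several ideas. Berkowitz (1982) simulates negation on a slice, Goldschlager, Shaw, and Staples (1982) simulate circuits by flows with decreasing weights, and Hrubeš (2020) hides a computation in a small perturbation of a simple object. Our construction of a parabola by repeated folding is related to Zadeh (1973) and Yarotsky (2017). Dummy goods in bidding languages are familiar from Nisan (2000).

The closest work to Theorem 2 is the hardness of recognizing submodular quartic polynomials (Gallo and Simeone, 1989) and valid bid lists (Baldwin et al., 2019), and our hard instances are of the same kind. Those results concern one representation. The additional step here is that our instances are identified, among *all* strong substitutes valuations, by linearly many queries. This transfers the hardness to every representation.

### 1.3 Outline

Section 2 defines the languages we compare. Section 3 presents the universal language, and Section 4 treats checkable languages. Section 5 concludes. Proofs are collected in the Appendix.

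## 2 Bidding Languages

### 2.1 Valuations and bids

There are $n$ goods. Let $\Delta_W=\{\mathbf x\in\mathbb Z^n_{\ge0}:\sum_i x_i\le W\}$. A *valuation* is a nondecreasing function $v:\Delta_W\to\mathbb Z$ with $v(\mathbf 0)=0$. Its *indirect utility* is $u_v(\mathbf p)=\max_{\mathbf x}\,(v(\mathbf x)-\langle\mathbf p,\mathbf x\rangle)$, and the *demand set* $D_v(\mathbf p)$ consists of the maximizers. We regard a valuation on $\{0,1\}^n$ as one on $\Delta_n$ that ignores duplicate units.

Strong substitutability is equivalent to $M^\natural$-concavity. This requires that, whenever $x_i>y_i$, there is a $j$ with $j=0$ or $x_j<y_j$ such that

$$v(\mathbf x)+v(\mathbf y)\le v(\mathbf x-\mathbf e^i+\mathbf e^j)+v(\mathbf y+\mathbf e^i-\mathbf e^j).\tag{1}$$

Here $\mathbf e^0=\mathbf 0$, and $v=-\infty$ outside $\Delta_W$. The *merger* of two valuations is $(v\,\square\,v')(\mathbf x)=\max_{\mathbf y}\,(v(\mathbf y)+v'(\mathbf x-\mathbf y))$. Under merging, indirect utilities and demand sets add.

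We use four facts from Murota (2003, Chapters 6–8 and 10).

- **(F1)** If $v$ is strong substitutes, then $u_v$ is $L^\natural$-convex on $\mathbb Z^n$, and in particular submodular. Every bundle is demanded at some integer price vector, so $v(\mathbf x)=\min_{\mathbf p\in\mathbb Z^n}(u_v(\mathbf p)+\langle\mathbf p,\mathbf x\rangle)$. Every demand set is the set of integer points of its convex hull.
- **(F2)** Merging, and fixing the quantities of some goods, preserve strong substitutability.
- **(F3)** Given an evaluation oracle, an $M^\natural$-concave function on $\Delta_W$ can be maximized in time polynomial in $n$ and $\log W$. An $L^\natural$-convex function can be minimized over $\{0,\dots,M\}^n$ in time polynomial in $n$ and $\log M$.
- **(F4)** Consider a sum of convex functions, each of one integer variable or of the difference of two. A point minimizes it if adding 1 to a set of variables, or subtracting 1 from a set of variables, never improves it.

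A *bid* $\mathbf b$ has values $b_1,\dots,b_n\in\mathbb Z_{\ge0}$ and a nonzero integer weight $w(\mathbf b)$. A list $\mathcal B$ of bids has indirect utility

$$u_{\mathcal B}(\mathbf p)=\sum_{\mathbf b\in\mathcal B}w(\mathbf b)\max(0,\,b_1-p_1,\dots,b_n-p_n).$$

The list is *valid* if $u_{\mathcal B}$ is convex. In that case $u_{\mathcal B}$ is the indirect utility of a strong substitutes valuation $v_{\mathcal B}$ on $\Delta_W$, where $W$ is the total weight (Baldwin et al., 2019, Theorem 1; BBFK, Proposition 3). When all weights are positive, $v_{\mathcal B}(\mathbf x)$ is the value of the best assignment of $\mathbf x$ to the bids.

**Proposition 1** *Let $1\le k\le n$. Every list that expresses $v(\mathbf x)=\min(k,|\{i:x_i\ge1\}|)$ on $\Delta_k$ has at least $\binom{n}{k-1}$ bids.*

### 2.2 Auxiliary goods

An *endowed list* $\mathcal A=(\mathcal B,\boldsymbol\omega)$ consists of positive bids on the $n$ goods and on a set $A$ of auxiliary goods, together with an endowment $\boldsymbol\omega\in\mathbb Z^A_{\ge0}$. We require that $W$, the total weight minus the total endowment, be nonnegative. The valuation of $\mathcal A$ on $\Delta_W$ is

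$$v_{\mathcal A}(\mathbf x)=v_{\mathcal B}(\mathbf x,\boldsymbol\omega)-v_{\mathcal B}(\mathbf 0,\boldsymbol\omega).$$

This is the multi-unit form of an endowed assignment valuation, and it is strong substitutes by (F2). By min-cost flow duality, its indirect utility at integer prices is

$$u_{\mathcal A}(\mathbf p)=\min_{\mathbf y\in\mathbb Z^A}\big(u_{\mathcal B}(\mathbf p,\mathbf y)+\langle\boldsymbol\omega,\mathbf y\rangle\big)-v_{\mathcal B}(\mathbf 0,\boldsymbol\omega).\tag{2}$$

**Definition 1 (Endowed SSPMA)** A pair $(\mathcal A_+,\mathcal A_-)$ of endowed lists, each with its own auxiliary goods, *expresses* the strong substitutes valuation $v$ if $u_v=u_{\mathcal A_+}-u_{\mathcal A_-}$.

Without auxiliary goods, this is the SSPMA.

### 2.3 Compactness and checkability

All numbers are written in binary, except that $n$ is written in unary.

**Definition 2** A *language* $\mathcal L$ is a set of strings, called expressions, each denoting a strong substitutes valuation $v_\sigma$. There must be polynomial-time algorithms that compute $n$ and $W$ from an expression $\sigma$, and $v_\sigma(\mathbf x)$ from $\sigma$ and $\mathbf x$. The language is *checkable* if its set of expressions can be recognized in polynomial time.

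Write $|v|_{\mathcal L}$ for the length of the shortest expression for $v$, or $\infty$ if there is none. We say $\mathcal L$ is *as compact as* $\mathcal L'$ if, for some polynomial $r$, we have $|v|_{\mathcal L}\le r(|v|_{\mathcal L'})$ for every $v$ that $\mathcal L'$ expresses.

An expression may include a certificate of its own correctness, so checkability is a weak requirement. Endowed lists are checkable, as are full tables of values. Circuits that compute strong substitutes valuations form a language.

**Proposition 2** *The SSPMA and the endowed SSPMA are languages.*

## 3 A Universal Language

Write $p_0=0$, and let $Q(z_0,\dots,z_n)=\sum_{0\le i<j\le n}(z_i-z_j)^2$.

**Theorem 1** *For every language $\mathcal L$, there is a polynomial-time algorithm that maps each expression $\sigma$ to endowed lists $\mathcal A_+$ and $\mathcal A_-$, with valuations $v_+$ and $v_-$, such that the following hold.*

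1. *We have $v_+=v_\sigma\,\square\,v_-$. Hence $(\mathcal A_+,\mathcal A_-)$ expresses $v_\sigma$. For every bundle $\mathbf t$ in the domain of $v_\sigma$ and every $\mathbf p\in\mathbb R^n$,*
$$v_\sigma(\mathbf t)=\min_{\mathbf s}\big(v_+(\mathbf t+\mathbf s)-v_-(\mathbf s)\big),\qquad D_{v_\sigma}(\mathbf p)=D_{v_+}(\mathbf p)-D_{v_-}(\mathbf p).$$
*Here $\mathbf s$ ranges over the domain of $v_-$, and $X-Y=\{\mathbf x:\mathbf x+Y\subseteq X\}$ is the Minkowski difference.*

2. *The list $\mathcal A_-$ depends only on $\mathcal L$, $n$ and $|\sigma|$. For integers $K$ and $M\ge\max v_\sigma$ determined by these data, its indirect utility on $\{0,\dots,M\}^n$ is, up to a constant,*
$$K\Big(Q(p_0,\dots,p_n)-2nM\sum_i p_i\Big).$$

3. *Every bid has at most two nonzero values.*

*In particular, the endowed SSPMA is as compact as every language.*

Part 1 extends Proposition 1 and Theorem 1 of BBFK, with polynomial size, to all efficiently computable strong substitutes. By part 2, the subtracted market has quadratic indirect utility, and so linear demand. A bidder therefore need only submit positive bids and an endowment, and the auctioneer can subtract a market announced in advance.

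Neither ingredient of the language can be dropped. Proposition 1 shows the need for auxiliary goods, and the example of Ostrovsky and Paes Leme (2015) shows the need for subtraction.

For intuition, view the auxiliary prices in (2) as the wires of a circuit that computes $u_v$. There are three obstacles.

First, auxiliary prices rise with the market prices, so they cannot negate. We measure all prices from their rounded average, which is itself an auxiliary price. Relative to the average, one price is low exactly when the others are together high. So a condition and its negation can both be detected by increasing tests.

Second, later gates must not disturb earlier ones. We give them much smaller weights.

Third, each gate then leaves a trace in the surplus that is much larger than the output. We arrange that these traces add up to an exact multiple of $Q$, whatever the circuit computes. That multiple is what $\mathcal A_-$ removes.

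The weights have polynomially many digits, so they can be exponentially large. The theorem concerns the length of descriptions, and does not by itself give a faster pricing algorithm.

## 4 Checkable Languages

Call a list *elementary* if all its weights are $\pm1$, all its values are 0 or 1, and each bid has at most five nonzero values.

**Theorem 2** *The following are equivalent.*

1. *NP = coNP.*
2. *Some checkable language is as compact as every language.*
3. *Some checkable language is as compact as the SSPMA.*
4. *Some checkable language expresses the valuation of every valid elementary list in length polynomial in the size of the list.*

Complete checkable languages do exist, since tables are one. The theorem says that, unless NP = coNP, each of them is superpolynomially longer than the SSPMA on some valuations. It rests on the following construction.

**Proposition 3** *From a CNF formula $\varphi$ one can compute, in polynomial time, an elementary list $\mathcal B_\varphi$ and a set $\mathcal T_\varphi\subseteq\{0,1\}^n$ of test prices. The numbers of goods, bids and test prices are linear in the number of literal occurrences in $\varphi$, and:*

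1. *If $\varphi$ is unsatisfiable, then $\mathcal B_\varphi$ is valid.*
2. *If some submodular function on $\{0,1\}^n$ agrees with $u_{\mathcal B_\varphi}$ on $\mathcal T_\varphi$, then $\varphi$ is unsatisfiable.*

To see the economic idea, fix a good $i$ that shares bids with only a few others. Hold those few prices fixed, and observe the demand for $i$ twice: once with all remaining goods cheap, and once with all of them expensive. If the two observations agree, substitutability fixes the demand for $i$ at every intermediate price vector too.

In our lists, all but two goods are of this kind, so a few observations determine the indirect utility on all of $\{0,1\}^n$. The last two goods are substitutes exactly when $\varphi$ is unsatisfiable. Any checkable expression that passes the tests is therefore a proof of unsatisfiability, whatever language it is written in.

The argument also gives a quantitative bound, and it applies when there is only one unit of each good.

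**Corollary 1**

1. *Suppose that unsatisfiability of 3-CNF formulas with $m$ clauses cannot be certified in nondeterministic time $2^{o(m)}$. Then no checkable language expresses all valid elementary lists with $m$ bids on $O(m)$ goods in length $2^{o(m)}$.*
2. *There is a language consisting of matroid rank functions such that, unless NP = coNP, no checkable language is as compact as it.*

One might settle for the best checkable language. A *proof system* is a polynomial-time test for refutations, under which a CNF formula has a refutation exactly when it is unsatisfiable (Cook and Reckhow, 1979). It is *optimal* if, compared with any other system, its shortest refutations are polynomially bounded in the length of the formula and of the other system's refutation.

**Theorem 3** *Some checkable language is as compact as every checkable language if and only if an optimal proof system exists.*

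## 5 Conclusion

Writing a valuation as the difference of two assignment markets is more than one way to describe strong substitutes. With endowments, it is polynomially equivalent to describing the valuation by an arbitrary circuit. Unless NP = coNP, neither this compactness nor that of the original product-mix language can be combined with efficient checking. It remains open which valuations have short endowed expressions with polynomially bounded weights.

## A Appendix: Proofs

### A.1 Proof of Proposition 1

On $\{0,1\}^n$, a bid with largest value $\beta\ge1$ contributes $w(\mathbf b)(\beta-\prod_{i\in T}p_i)$, where $T=\{i:b_i=\beta\}$. A bid whose values are all zero contributes nothing. So each bid supplies at most one nonconstant monomial to the unique multilinear expansion of $u_v$.

Now $u_v=k$ when at most $n-k$ prices equal 1, and $u_v=k-1$ when exactly $n-k+1$ do. Hence each of the $\binom n{k-1}$ monomials of degree $n-k+1$ has coefficient $-1$. □

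### A.2 Proof of Proposition 2

Add a null good 0, and let a bundle $\mathbf x\in\Delta_W$ contain $x_0=W-\sum_{i\ge1}x_i$ units of it. For $\mathbf z=(z_0,\dots,z_n)$, put

$$U(\mathbf z)=\max_{\mathbf x}\Big(v(\mathbf x)-\sum_{i=0}^n z_ix_i\Big)=u_v(z_1-z_0,\dots,z_n-z_0)-Wz_0 .$$

The function $U$ is nonincreasing. Let

$$Z=\{\mathbf z\in\mathbb Z^{n+1}:0\le z_i-z_0\le M\text{ for all }i\}.$$

For $\mathbf p\in\mathbb Z^n$, with $p_0=0$, define $\bar p_0=\min_{0\le i\le n}p_i$ and $\bar p_i=\min(p_i,\bar p_0+M)$. Then $\bar{\mathbf p}$ is the largest element of $Z$ below $(0,\mathbf p)$.

**Lemma 1** *If $v\le M$, then $U(\bar{\mathbf p})=u_v(\mathbf p)$.*

*Proof.* Monotonicity gives $U(\bar{\mathbf p})\ge U(0,\mathbf p)=u_v(\mathbf p)$. Conversely, take a bundle that is optimal at $\bar{\mathbf p}$, and a good $g\in\{0,\dots,n\}$ with $p_g=\bar p_0$. Replace by $g$ each unit of each good $i$ with $\bar p_i<p_i$.

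For $i\ge1$, a replacement saves $M$ and loses at most $M$. For $i=0$, it costs nothing and, since $v$ is nondecreasing, loses nothing. The new bundle is still optimal at $\bar{\mathbf p}$, and it costs the same at $(0,\mathbf p)$. □

*Proof of Proposition 2.* In either language, $u_v$ can be evaluated by solving two min-cost flow problems, and $W$ is read off from the lists. Take $M=u_v(\mathbf 0)=\max v$, and put $p'_i=\bar p_i-\bar p_0\in\{0,\dots,M\}$. By Lemma 1,

$$u_v(\mathbf p)+\langle\mathbf p,\mathbf x\rangle\ge U(\bar{\mathbf p})+\sum_{i=0}^n\bar p_ix_i=u_v(\mathbf p')+\langle\mathbf p',\mathbf x\rangle .$$

So the minimum in (F1) is attained in $\{0,\dots,M\}^n$, and (F3) computes it. □

### A.3 Difference programs

A *difference program* minimizes a linear objective with integer coefficients over integer variables, subject to constraints $a-b\le d$. Here $d$ is an integer, and $a,b$ are variables or parameters. A program with parameters $z_0,\dots,z_n$ *realizes* $H:Z\to\mathbb Z$ if its optimal value is $H(\mathbf z)$ plus a constant, for all $\mathbf z\in Z$. Realizable functions can be added, using disjoint variables, and linear functions of $\mathbf z$ are realizable.

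Let $R=2^{\ell-1}$ be the least power of two above $M$, and let $c_j=2^{\ell-j}$. Define

$$\tau_0(w)=w,\qquad \tau_j(w)=|\tau_{j-1}(w)-c_j|\quad(1\le j\le\ell).$$

**Lemma 2** *Let $w=a-b+d$, and let $K,\varepsilon_1,\dots,\varepsilon_\ell$ be nonnegative integers with $\sum_j\varepsilon_j\le K$. There is a difference program with parameters $a,b$, with $2\ell$ variables and $4\ell$ constraints, whose value whenever $0\le w\le 2^\ell$ is*

$$Kw^2+\sum_{j=1}^\ell\varepsilon_j\tau_j(w)+\text{constant}.$$

*Proof.* For such $w$ we have $0\le\tau_j\le c_j$ for $j\geq 1$, and so $\tau_\ell^2=\tau_\ell$. Summing the identities $\tau_{j-1}^2-\tau_j^2=2c_j\tau_{j-1}-c_j^2$ gives

$$w^2=2^\ell w+\sum_{j=1}^\ell c_j\tau_j(w)-\sum_{j=1}^\ell c_j^2.\tag{3}$$

Write $a_0=a+d$ and $b_0=b$. For $j\ge1$, impose

$$a_j\ge\max(a_{j-1},\,b_{j-1}+c_j),\qquad b_j\le\min(a_{j-1},\,b_{j-1}+c_j).$$

Minimize $K2^\ell(a-b)+\sum_{j\ge1}\gamma_jw_j$, where $w_j=a_j-b_j$ and $\gamma_j=Kc_j+\varepsilon_j$. Taking equalities throughout gives $w_j=\tau_j(w)$, and hence the claimed value by (3).

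In any feasible solution, $\delta_j=w_j-|w_{j-1}-c_j|$ is nonnegative. By induction, $|w_j-\tau_j|\le\sum_{k\le j}\delta_k$ and $w_j-\tau_j\ge\delta_j-\sum_{k<j}\delta_k$. Therefore

$$\sum_j\gamma_j(w_j-\tau_j)\ge\sum_j\delta_j\Big(\gamma_j-\sum_{k>j}\gamma_k\Big)=\sum_j\delta_j\Big(K+\varepsilon_j-\sum_{k>j}\varepsilon_k\Big)\ge0.\qquad\square$$

Taking $d=R$ and all $\varepsilon_j=0$, we may include terms $K(a-b)^2$ with $K\ge0$ in an objective, provided $|a-b|\le R$ is guaranteed. In particular, $KQ$ is realizable.

We will apply Lemma 2 only with $d\in\{0,1,R\}$ and $a,b\in[z_0-1,z_0+M]$. The optimal solution in its proof then has all variables within $4R$ of $z_0$.

### A.4 Simulating a circuit

Write $P_i=z_i-z_0$ and $\mathbf P=(P_1,\dots,P_n)$.

**Lemma 3** *Let $F:\{0,\dots,M\}^n\to\mathbb Z_{\ge0}$ be computed in binary by a Boolean circuit of size $s$. There is a $K_0$, with $\log K_0$ polynomial in $s$, $n$ and $\ell$, such that $KQ(\mathbf z)+F(\mathbf P)$ is realizable for every integer $K\ge K_0$. The program can be built in time polynomial in $s$, $n$, $\ell$ and $\log K$. Its constraints have $|d|\le R$, and for each $\mathbf z\in Z$ it has an optimal solution with all variables within $4R$ of $z_0$.*

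*Proof.* **Step 1: threshold gates.** We first compute $F$ by gates arranged in layers $1,\dots,L$. Gate $t$ outputs $\beta_t=1$ if $\lambda_t>0$, and $\beta_t=0$ otherwise. Here $\lambda_t$ is an integer affine function of $\mathbf P$ and of the outputs of earlier layers, and its value is always odd.

For $j\le\ell$, layer $j$ has one gate $(i,j)$ for each $i\geq1$, with

$$\lambda_{ij}=2(P_i-m_{ij})+1,\qquad m_{ij}=c_j+\sum_{k<j}c_k\beta_{ik}.$$

Its output is the $j$th binary digit of $P_i$.

Let $w\in\{P_i,P_i+1\}$. If $\beta_{ij}=1$, then $w\ge m_{ij}$ and $m_{i,j+1}=m_{ij}+c_{j+1}$. If $\beta_{ij}=0$, then $w\le m_{ij}$ and $m_{i,j+1}=m_{ij}-c_{j+1}$. By induction, $\tau_j(w)=|w-m_{ij}|$. Hence

$$|\lambda_{ij}|=\tau_j(P_i)+\tau_j(P_i+1).\tag{4}$$

We may assume that the given circuit uses only NOR gates. For each of them, in topological order, add a layer of four gates. If its inputs are $\alpha$ and $\alpha'$, these have

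$$\lambda=2(\gamma+\gamma')-3,\qquad \gamma\in\{\alpha,1-\alpha\},\quad\gamma'\in\{\alpha',1-\alpha'\}.$$

One of the four computes the NOR, and their values of $|\lambda|$ always sum to 6. Finally, $F(\mathbf P)=\sum_t\epsilon_t\beta_t$, where the integers $\epsilon_t$ are the place values of the output bits.

**Step 2: the rounded average.** Put $N=n+1$ and $\Sigma=\sum_{i=0}^nz_i=Nq+\rho$, with $0\le\rho\le n$. Introduce variables $\mu_0,\dots,\mu_n$, and let $\mu_{n+1}$ abbreviate $\mu_0-1$. Impose

$$z_0\le\mu_0\le z_0+M,\qquad \mu_{r+1}\le\mu_r\quad(0\le r\le n).$$

Let $E_0=\sum_{r=0}^nG_r(\mu_r)$, where

$$G_r(\mu)=\sum_{i=0}^n(\mu-z_i)^2+(N+2r-1)(\mu-z_0).$$

We have $G_r(\mu)-G_r(\mu-1)=2(N\mu+r-\Sigma)-1$. So $E_0$ has the unique integer minimizer $\mu_r=q$ for $r\le\rho$ and $\mu_r=q-1$ for $r>\rho$. This point is feasible. Since $N\sum_i(z_i-q)^2=Q(\mathbf z)+\rho^2$,

$$\min E_0=Q(\mathbf z)+\rho^2+2nN(q-z_0)-(n-\rho)^2=Q(\mathbf z)+2n(\Sigma-Nz_0)-n^2.\tag{5}$$

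The remainder $\rho$ has cancelled.

**Step 3: one copy of the circuit for each remainder.** For each $r\in\{0,\dots,n\}$ and each gate $t$, introduce variables $y_{rt}$ and $\bar y_{rt}$, constrained to lie in $[\mu_{r+1},\mu_r]$. Define the *heights*

$$\xi_{rt}=y_{rt}-\mu_{r+1},\qquad\bar\xi_{rt}=\bar y_{rt}-\mu_{r+1},\qquad\zeta_{ri}=z_i-\mu_{r+1}.$$

On the feasible set, $\xi_{rt},\bar\xi_{rt}\in\{0,1\}$, and all variables lie in $[z_0-1,z_0+M]$. When $\boldsymbol\mu$ minimizes $E_0$, the constraints force $\xi_{rt}=\bar\xi_{rt}=0$ for $r\ne\rho$. In the remaining copy, $\mu_\rho-\mu_{\rho+1}=1$ and $\sum_i\zeta_{\rho i}=N+\rho$.

In $\lambda_t$, replace $P_i$ by $\zeta_{ri}-\zeta_{r0}$, and each earlier output $\beta_{t'}$ by $\xi_{rt'}$. Then remove the negative coefficients by the substitutions

$$-\xi_{rt'}\ \mapsto\ \bar\xi_{rt'}-1,\qquad-\zeta_{ri}\ \mapsto\ \sum_{i'\ne i}\zeta_{ri'}-N-r.$$

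Call the result $\lambda^+_{rt}$, and obtain $\lambda^-_{rt}$ from $-\lambda_t$ in the same way. Both are affine, with nonnegative coefficients on the heights. For $1\le k\le L$, set

$$E_k=-2\sum_r\ \sum_{t\text{ in layer }k}\big(\xi_{rt}\lambda^+_{rt}+\bar\xi_{rt}\lambda^-_{rt}\big),\qquad E_{L+1}=\sum_{r,t}\epsilon_t\xi_{rt}.$$

Choose an integer $B\ge4$ such that, for every $k\ge1$, the number $B/4$ bounds both $|E_k|$ on the feasible set and the sum of the absolute values of its coefficients. Heights are at most $R$ in absolute value, so polynomially many digits suffice. Put $\theta_k=B^{L+1-k}$, and minimize

$$E=\sum_{k=0}^{L+1}\theta_kE_k .$$

**Step 4: the minimum.** The *intended solution* has $\boldsymbol\mu$ as in Step 2, with $\xi_{\rho t}=\beta_t$ and $\bar\xi_{\rho t}=1-\beta_t$.

Suppose that $\boldsymbol\mu$ and all layers before $k$ take their intended values. Then $\lambda^\pm_{\rho t}=\pm\lambda_t$ for $t$ in layer $k$, and so

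$$E_k=-2\sum_{t\text{ in layer }k}(\xi_{\rho t}-\bar\xi_{\rho t})\lambda_t.$$

Since $\lambda_t\neq0$, the intended values are the unique minimizer, and they give $-2\sum_t|\lambda_t|$.

Now take any other feasible solution, and let $k$ be the first layer in which it differs, counting $\boldsymbol\mu$ as layer 0. The terms of $E$ before $k$ are unchanged, and the $k$th rises by at least $\theta_k$. The later terms fall by at most $\frac B2\sum_{k'>k}\theta_{k'}<\theta_k$. So the intended solution is optimal. By (4) and (5),

$$\min E=\theta_0Q(\mathbf z)+F(\mathbf P)-2\sum_{j=1}^\ell\theta_j\sum_{i=1}^n\big(\tau_j(P_i)+\tau_j(P_i+1)\big)+\text{an affine function of }\mathbf z.\tag{6}$$

**Step 5: the function (6) is realizable.** Each nonlinear term of $E_k$, for $k\ge1$, is a nonnegative multiple of $-2\xi\eta$. Here $\xi$ is the height of a gate variable $y$, and $\eta$ is the height of some $y'$ in the same copy $r$. We have

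$$-2\xi\eta=(y-y')^2-\xi^2-\eta^2.$$

On the feasible set $\xi^2=\xi$, and likewise $\eta^2=\eta$ if $y'$ is a gate variable.

Otherwise $y'=z_i$, and we are left with $-(z_i-\mu_{r+1})^2$. For $r=n$, this is $-(z_i-\mu_0)^2$ plus an affine function. These negative squares have total coefficient at most $\frac B4\sum_{k\ge1}\theta_k<\theta_0$. They are therefore absorbed by the terms $\theta_0(\mu_r-z_i)^2$ of $\theta_0E_0$.

So, on the feasible set, $E$ is an affine function plus a nonnegative integer combination of squared differences. Each difference is at most $M+1\le R$ in absolute value. Lemma 2 now turns the minimization of $E$ into a difference program.

**Step 6: removing the trace.** Put $K_1=2\sum_{j=1}^\ell\theta_j$. For each $i\ge1$ and each $w\in\{P_i,P_i+1\}$, use Lemma 2 to add

$$K_1w^2+2\sum_{j=1}^\ell\theta_j\tau_j(w).$$

Also add $2K_1(z_i-z_j)^2$ for $1\le i<j\le n$. The terms involving $\tau_j$ in (6) cancel. What remains is $K_0Q+F$ plus an affine function, where $K_0=\theta_0+2K_1$.

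Subtract the linear part, and add $(K-K_0)Q$. The bounds on the size, the constraints and the optimal solution follow from the construction and the remarks after Lemma 2. □

### A.5 Proof of Theorem 1

Write $v=v_\sigma$. Since values are computed in polynomial time, $v\le M$ for some $M=2^{\mathrm{poly}(|\sigma|)}$ that depends only on $|\sigma|$. By (F3), and the standard simulation of algorithms by circuits, we can build a polynomial-size circuit for $F=u_v$ on $\{0,\dots,M\}^n$. Choose $K=2^{\mathrm{poly}(|\sigma|)}$, again depending only on $|\sigma|$, large enough for Lemma 3.

Define

$$J(\mathbf z)=Q(\mathbf z)-2nM\sum_{i=0}^nz_i.$$

For $\mathbf z\le\mathbf z'$ in $Z$, we have $Q(\mathbf z')-Q(\mathbf z)\le2nM\sum_i(z'_i-z_i)$. So $J$ is nonincreasing on $Z$, and hence so are

$$H_+=U+KJ\qquad\text{and}\qquad H_-=KJ.$$

These are realizable by Lemmas 3 and 2 respectively. The program for $H_-$ depends only on $n$, $M$ and $K$. Let $H$ be either function. We convert its program into an endowed list.

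**Prices as parameters.** Turn $z_0,\dots,z_n$ into variables, and add the constraints $\mathbf z\in Z$ and $z_i\le p_i$ for $0\le i\le n$. Since $H$ is nonincreasing, the optimal value is $H(\bar{\mathbf p})$ plus a constant. It is attained at a point $\mathbf y^*$ that has $\mathbf z=\bar{\mathbf p}$ and all coordinates within $C=4R$ of $\bar p_0$.

Denote all the variables by $y_a$, for $a\in A$, and the objective by $\sum_a\nu_ay_a$. Adding 1 to every variable and parameter of the original program preserves feasibility, so

$$\sum_a\nu_a=H(\mathbf z+\mathbf 1)-H(\mathbf z)\le0.$$

**Penalties.** Let $\Lambda=\sum_a|\nu_a|$. Replace each constraint $y_a-y_b\le d$ by the penalty $\Lambda\max(0,y_a-y_b-d)$, and treat the constraints $z_i\le p_i$ likewise. Call the resulting objective $\Psi(\mathbf y)$.

Consider a move from $\mathbf y^*$ of the kind in (F4). If it keeps feasibility, it does not improve the objective. Otherwise it incurs a penalty of at least $\Lambda$, and gains at most $\Lambda$. So $\mathbf y^*$ minimizes $\Psi$.

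**Bids.** Create an auxiliary good for each $a\in A$, and write its price as $y_a+C$. Make the following bids and endowments, with all unnamed values zero.

| Item | Bid weight | Named values | Endowment |
|---|---|---|---|
| $y_a-y_b\le d$ | $\Lambda$ | $3C$ for $a$, and $3C-d$ for $b$ | $\Lambda$ units of $a$ |
| $z_i\le p_i$, for $i\ge1$ | $\Lambda$ | $3C$ for $z_i$, and $2C$ for good $i$ | $\Lambda$ units of $z_i$ |
| $z_0\le0$ | $\Lambda$ | $C$ for $z_0$ | $\Lambda$ units of $z_0$ |
| $\nu_a<0$ | $-\nu_a$ | $3C$ for $a$ | none |
| $\nu_a>0$ | no bid | none | $\nu_a$ units of $a$ |

All values are nonnegative, and no bid names more than two goods. The total weight minus the total endowment is $-\sum_a\nu_a\ge0$. So this is an endowed list $\mathcal A$.

Suppose first that each bid could choose only a named good, except that the bid in the third row may also be rejected. The function minimized in (2) would then be $\Psi$ plus a constant. For instance, the first row contributes

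$$\Lambda\max(2C-y_a,\,2C-d-y_b)+\Lambda(y_a+C)=\Lambda\max(0,\,y_a-y_b-d)+3C\Lambda .$$

Allowing the other options can only increase this function, and at $\mathbf y^*$ it does not. Indeed, these options yield $0$, $-p_i$ or $-y^*_a-C$, each of which is at most $-\bar p_0$. Every bid has a named option that yields at least $-\bar p_0$. Hence

$$u_{\mathcal A}(\mathbf p)=H(\bar{\mathbf p})+\text{constant}\qquad\text{for all }\mathbf p\in\mathbb Z^n .$$

**Conclusion.** Let $\mathcal A_\pm$ be the lists obtained from $H_\pm$. Parts 2 and 3 are now immediate.

By Lemma 1, $u_{\mathcal A_+}-u_{\mathcal A_-}-u_v$ is constant on $\mathbb Z^n$. The constant is zero, because all three terms vanish at high prices. So $v_+$ and $v\,\square\,v_-$ have the same indirect utility at integer prices. They also have the same domain, since the net weights of the two lists differ by $W$. By (F1) and (F2), they are equal.

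It follows that $v_+(\mathbf t+\mathbf s)\ge v(\mathbf t)+v_-(\mathbf s)$ for all $\mathbf s$. Equality holds if we choose a price $\mathbf p$ with $\mathbf t\in D_v(\mathbf p)$, and take $\mathbf s\in D_{v_-}(\mathbf p)$. This gives the formula for $v(\mathbf t)$.

Finally, $D_{v_+}(\mathbf p)=D_v(\mathbf p)+D_{v_-}(\mathbf p)$ for every real $\mathbf p$. If $\mathbf x+D_{v_-}(\mathbf p)\subseteq D_{v_+}(\mathbf p)$, then $\mathbf x$ is integral, and comparing support functions gives $\mathbf x\in\operatorname{conv}D_v(\mathbf p)$. So $\mathbf x\in D_v(\mathbf p)$ by (F1). This proves the Minkowski difference formula. □

### A.6 Proof of Proposition 3

By the linear-size reduction of Tovey (1984), we may assume that each clause has at most three distinct variables, and that each variable occurs in at most three clauses. We also assume there is at least one variable.

Take one good for each variable, and two further goods $g$ and $h$. Read $\mathbf p\in\{0,1\}^n$ as a truth assignment. For a clause $\kappa$, let $\chi_\kappa(\mathbf p)$ be the product of factors $p_i$ or $1-p_i$ that equals 1 exactly when $\kappa$ is false. Let $\mathcal P_\kappa$ consist of all pairs of goods drawn from $g$, $h$ and the variables of $\kappa$, other than $\{g,h\}$. Define

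$$\pi(\mathbf p)=p_gp_h\Big(\sum_\kappa\chi_\kappa(\mathbf p)-1\Big)+\sum_\kappa\ \sum_{\{i,j\}\in\mathcal P_\kappa}p_ip_j .$$

Expand $\pi$, without collecting terms, into monomials $\pm\prod_{i\in T}p_i$ with $2\le|T|\le5$. For each of them, make a bid of weight $\pm1$ with value 1 for the goods in $T$. This is the elementary list $\mathcal B_\varphi$. Write $u$ for its indirect utility and $W$ for its total weight. Then $u=W-\pi$ on $\{0,1\}^n$.

The mixed second difference of $\pi$ in $g$ and $h$ is the number of false clauses minus one. Consider any other pair. The term $p_gp_h\chi_\kappa$ has mixed second difference at least $-1$ if the pair lies in $\mathcal P_\kappa$, and zero otherwise. The last sum in $\pi$ compensates for this. Hence

$$u\text{ is submodular on }\{0,1\}^n\iff\varphi\text{ is unsatisfiable}.\tag{7}$$

*Part 1.* Suppose $\varphi$ is unsatisfiable. Then $\pi$ is supermodular. It has no terms of degree below two, so it is also nondecreasing.

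Let $f(S)$ be the value of $u$ when the goods in $S$ cost 0 and the others cost 1. Then $f$ is nondecreasing and submodular, with $f(\emptyset)=0$. Its Lovász extension is

$$\hat f(\mathbf y)=\sum_{\mathbf b}w(\mathbf b)\max_{i:\,b_i=1}y_i,$$

which is therefore nondecreasing and convex (Lovász, 1983). For real $\mathbf p$, we have $u(\mathbf p)=\hat f(\mathbf y)$, where $y_i=\max(1-p_i,\,0,\,-p_1,\dots,-p_n)$. Each $y_i$ is convex in $\mathbf p$. So $u$ is convex, and the list is valid.

*Part 2.* For a variable $i$, let $I_i$ consist of $i$, $g$, $h$ and the variables that share a clause with $i$. Then $|I_i|\le9$, and $u(\mathbf p+\mathbf e^i)-u(\mathbf p)$ depends only on the prices of the goods in $I_i$.

Let $\mathcal T_\varphi$ consist of those $\mathbf p\in\{0,1\}^n$ that are constant outside $I_i$ for some variable $i$. There are at most $2^{10}n$ of them.

Suppose $u'$ is submodular and agrees with $u$ on $\mathcal T_\varphi$. Fix a variable $i$ and a vector $\mathbf p$ with $p_i=0$. Obtain $\mathbf p^0\le\mathbf p\le\mathbf p^1$ by setting all prices outside $I_i$ to 0, respectively 1. Submodularity gives

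$$u'(\mathbf p^1+\mathbf e^i)-u'(\mathbf p^1)\ \le\ u'(\mathbf p+\mathbf e^i)-u'(\mathbf p)\ \le\ u'(\mathbf p^0+\mathbf e^i)-u'(\mathbf p^0).$$

The outer expressions involve only test prices, so both equal $u(\mathbf p+\mathbf e^i)-u(\mathbf p)$. Thus $u'-u$ depends only on $p_g$ and $p_h$.

It vanishes at the four test prices at which every variable good costs 0. So $u'=u$ on $\{0,1\}^n$, and $\varphi$ is unsatisfiable by (7). □

### A.7 Proofs of Theorems 2 and 3, and Corollary 1

For unsatisfiable $\varphi$, write $v_\varphi$ for the valuation of $\mathcal B_\varphi$. We use two translations.

**From languages to proof systems.** Let $\mathcal L$ be checkable. The system $\Pi_{\mathcal L}$ accepts, as a refutation of $\varphi$, any expression on the goods of $\mathcal B_\varphi$ whose indirect utility agrees with $u_{\mathcal B_\varphi}$ on $\mathcal T_\varphi$. For completeness, it also accepts truth tables.

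The test takes polynomial time by checkability and (F3). It is sound by (F1) and Proposition 3. Every expression for $v_\varphi$ is a refutation of $\varphi$.

**From proof systems to languages.** Given $n$, $W$ and a circuit $\Gamma$, we can write in polynomial time a CNF formula $\psi_\Gamma$ that is satisfiable exactly when $\Gamma$ fails to compute a strong substitutes valuation on $\Delta_W$. A satisfying assignment encodes a violation of $v(\mathbf 0)=0$, of monotonicity, or of (1).

For a proof system $\Pi$, let the expressions of $\mathcal L^\Pi$ consist of $n$, $W$, $\Gamma$ and a $\Pi$-refutation of $\psi_\Gamma$. This is a checkable language. Note also that each expression $\sigma$ of any fixed language yields, in polynomial time, a circuit $\Gamma_\sigma$ for $v_\sigma$.

*Proof of Theorem 2.* If NP = coNP, some proof system $\Pi$ has refutations of polynomial length for all unsatisfiable formulas. Using the circuits $\Gamma_\sigma$, we see that $\mathcal L^\Pi$ is as compact as every language. So statement 1 implies statement 2.

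Statement 2 implies statement 3 by Proposition 2, and statement 3 plainly implies statement 4.

If $\mathcal L$ satisfies statement 4, then every unsatisfiable formula has a $\Pi_{\mathcal L}$-refutation of polynomial length. So unsatisfiability is in NP, and NP = coNP. □

*Proof of Corollary 1.* A 3-CNF formula with $m$ clauses gives a list with $O(m)$ bids and goods. An expression of length $2^{o(m)}$ for $v_\varphi$ is a refutation that can be guessed and tested in time $2^{o(m)}$. This proves part 1.

For part 2, let $\varphi$ be unsatisfiable, and let $f$ and $W$ be as in A.6. Replace each good by $W$ copies. Call a set $X$ of copies independent if, for every set $S$ of goods, $X$ contains at most $f(S)$ copies of goods in $S$.

This defines a matroid (Edmonds, 1970). The rank of $X$ is the minimum, over $S$, of $f(S)$ plus the number of elements of $X$ that are copies of goods outside $S$. Submodular minimization computes it in polynomial time. So the unsatisfiable formulas, each denoting its rank function, form a language.

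Since $f$ is nondecreasing and at most $W$, the set of all copies of the goods in $S$ has rank $f(S)$. Hence, when every copy of good $i$ costs $p_i\in\{0,1\}$, the indirect utility of the rank function is $u_{\mathcal B_\varphi}(\mathbf p)$.

Restricting any submodular function to such prices leaves it submodular in $\mathbf p$. So testing an expression at these prices, for $\mathbf p\in\mathcal T_\varphi$, again gives sound refutations. If some checkable language were as compact as this one, they would have polynomial length, and NP would equal coNP. □

*Proof of Theorem 3.* Suppose that the checkable language $\mathcal L$ is as compact as every checkable language, and let $\Pi$ be any proof system. Pairs consisting of a formula $\varphi$ and a $\Pi$-refutation of it form a checkable language, in which such a pair denotes $v_\varphi$. So $|v_\varphi|_{\mathcal L}$ is polynomially bounded in the lengths of $\varphi$ and of its shortest $\Pi$-refutation. Hence $\Pi_{\mathcal L}$ is optimal.

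Conversely, let $\Pi$ be optimal, and let $\mathcal L$ be checkable. Consider the proof system that accepts truth tables, and also accepts each expression $\sigma$ of $\mathcal L$ as a refutation of $\psi_{\Gamma_\sigma}$. It is sound because every $v_\sigma$ is strong substitutes.

By optimality, $\psi_{\Gamma_\sigma}$ has a $\Pi$-refutation of length polynomial in $|\sigma|$. Together with $\Gamma_\sigma$, this is an expression for $v_\sigma$ in $\mathcal L^\Pi$ of polynomial length. So $\mathcal L^\Pi$ is as compact as $\mathcal L$. □
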